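\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vo}{\bm{\omega}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mX}{\bm{X}}
\newcommand{\ones}{\bm{1}\bm{1}^\top}
\newcommand{\bsigma}{\bm{\Sigma}}
\newcommand{\btheta}{\bm{\Theta}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On the Equivalence between Implicit and Explicit Neural Networks:\\ A Proof by Symmetry}
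\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ling, Liao and Qiu showed that, on high-dimensional spherical data, the conjugate kernel and the neural tangent kernel of a ReLU implicit network can each be reproduced in operator norm by a single-layer explicit network. Their result rests on the linearization of inner-product kernel matrices, whose known proofs use case-by-case trace computations or matrix concentration inequalities. In this paper, we give a short proof from rotation invariance and the Cauchy--Schwarz inequality. It bounds the whole nonlinear part of the kernel matrix by the size of one entry. We recover all four of their approximation theorems and the equivalence, with almost sure convergence.
\end{abstract}

\section{Introduction}
An implicit neural network (NN)~\cite{bai} computes its features as the fixed point of a layer, and so behaves like a weight-tied network of infinite depth. At large width it is described by its conjugate kernel (CK) and its neural tangent kernel (NTK)~\cite{jacot,feng}. Ling, Liao and Qiu~\cite{llq} studied these kernels for $n$ uniform points on the sphere $\sS^{d-1}$, with $n$ proportional to $d$. They found that each kernel matrix is asymptotically a combination of the all-ones matrix, the Gram matrix and the identity. They deduced that one explicit layer with a quadratic activation can match it. An extension to Gaussian mixtures appears in~\cite{ling24}.

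The difficulty is to show that the centered nonlinear part $\mR$ of the kernel matrix vanishes in operator norm. Its entries have size $1/d$, so its Frobenius norm is in general of order one, and some cancellation must be found. For this step~\cite{llq} refers to El Karoui~\cite{elk}. His proof separates a quadratic from a cubic Taylor term, bounds the cubic one entrywise, and evaluates the trace of the fourth power of the quadratic one by cases. The works~\cite{gmmm,luyau} expand the kernel in Gegenbauer polynomials and estimate higher traces. Kaushik, Romberg and Muthukumar~\cite{krm} replace the combinatorics by decoupling and the non-commutative Khintchine inequality, followed on the sphere by Gegenbauer identities. Decoupling is applied to entire nonlinear remainders in~\cite{fz,mm}, with spherical harmonics or Hermite expansions supplying the covariance estimates.

In this paper, we show that the cancellation does not depend on the form of the remainder. For \emph{any} centered function of the inner product, symmetry makes the off-diagonal entries of $\mR^2$ smaller than the trivial bound by a factor of order $\sqrt d$. The reason is that a rotation-invariant feature map sends disjoint pairs of basis vectors to pairs with orthogonal differences. The Frobenius norm of $\mR^2$ then finishes the proof. This argument (Lemmas~\ref{lem:flat} and~\ref{lem:norm}) uses no result from random matrix theory, concentration of measure or harmonic analysis. The rest of the paper identifies scalar coefficients.

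\section{Preliminaries}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\xi\|_{L^p}=(\E|\xi|^p)^{1/p}$ for a random variable $\xi$. Scalar functions act on matrices entrywise, and $\odot$ is the entrywise product. Throughout, $z\sim\gN(0,1)$.

\subsection{Implicit and Explicit NNs}
Let $\mX=[\vx_1,\dots,\vx_n]\in\R^{d\times n}$ have unit columns, with $n,d\ge2$. For a function $\eta$ with $\E[\eta(z)^2]<\infty$ and $t\in[-1,1]$, put
\[
\kappa_\eta(t)=\E[\eta(u)\eta(v)],\qquad (u,v)\sim\gN\left(0,\begin{bmatrix}1&t\\t&1\end{bmatrix}\right).
\]

\paragraph{Implicit NNs.} The features of a deep equilibrium model of width $m$ solve
$\vz_i^*=\phi\big((\sigma_a\bm A\vz_i^*+\sigma_b\bm B\vx_i)/\sqrt m\big)$, where $\bm A,\bm B$ are random weights. Its Implicit-CK $\mG^*$ and Implicit-NTK $\mK^*$ are the limits of the recursions
\begin{equation}\label{eq:rec}
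\mG^{(l)}=\sigma_a^2\kappa_\phi(\mG^{(l-1)})+\sigma_b^2\mX^\top\mX,\qquad
\mK^{(l)}=\mG^{(l)}+\sigma_a^2\kappa_{\phi'}(\mG^{(l-1)})\odot\mK^{(l-1)},
\end{equation}
started at $\mG^{(0)}=\mK^{(0)}=\mX^\top\mX$. The normalization in Assumption~\ref{assum} keeps the diagonal of $\mG^{(l)}$ equal to one. The second recursion is the sum formula of~\cite{llq}, with the convention of~\cite{feng} that the last factor of each product is one.

\paragraph{Explicit NNs.} The single-layer network $\sigma(\bm W\mX)/\sqrt m$ has Explicit-CK and Explicit-NTK
\begin{equation}\label{eq:ex}
\bsigma=\kappa_\sigma(\mX^\top\mX),\qquad
\btheta=\bsigma+(\mX^\top\mX)\odot\kappa_{\sigma'}(\mX^\top\mX).
\end{equation}

\subsection{CKs and NTKs of ReLU Implicit NNs}
We work in the setting of~\cite{llq}.

\begin{assum}\label{assum}
(i) The $\vx_i$ are independent and uniform on $\sS^{d-1}$, and $d/n\to c\in(0,\infty)$ as $n\to\infty$.
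(ii) $\lambda\triangleq\sigma_a^2\in[0,1)$ and $\sigma_b^2=1-\lambda$.
(iii) $\phi(x)=\sqrt2\max(x,0)$, and $\sigma$ is of class $C^3$.
\end{assum}

\begin{rem}
The law of the weights does not enter~\eqref{eq:rec} or~\eqref{eq:ex}. A statement about $\sigma$ presupposes that the Gaussian expectations written in it exist and are finite. We impose no other growth condition.
\end{rem}

For the ReLU, the arc-cosine formulas~\cite{cho} read
\[
\kappa_\phi(t)=f(t)\triangleq\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi},\qquad
\kappa_{\phi'}(t)=f'(t)=\frac12+\frac{\arcsin t}{\pi}\in[0,1].
\]
The theorems of~\cite{llq} are stated for the following closed forms, which go back to~\cite{feng}. We include their derivation.

\begin{lem}\label{lem:forms}
For $t\in[-1,1]$, the equation $u=\lambda f(u)+(1-\lambda)t$ has a unique root $u=g(t)$ in $[-1,1]$. With $h(u)=u/(1-\lambda f'(u))$ and $k=h\circ g$, we have
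\[
\mG^*=g(\mX^\top\mX),\qquad \mK^*=k(\mX^\top\mX).
\]
Both $g$ and $k$ are continuous on $[-1,1]$ and smooth near $0$.
\end{lem}

\begin{proof}
The map $u\mapsto\lambda f(u)+(1-\lambda)t$ is a contraction of $[-1,1]$, which gives $g$ and $\mG^*$. Each entry of $\mK^{(l)}$ obeys an affine recursion with convergent coefficients and slopes in $[0,\lambda]$, which gives $\mK^*$. The function $g$ inverts $\psi(u)=(u-\lambda f(u))/(1-\lambda)$. Since $\psi'\ge1$, $\psi(0)\le0$ and $\psi(1)=1$, it is continuous and $g(0)\in[0,1)$. Finally, $\psi$ and $h$ are continuous on $[-1,1]$ and smooth on $(-1,1)$.
\end{proof}

\section{Main Results}
We first linearize a general inner-product kernel. The four approximation theorems of~\cite{llq} are special cases, and the equivalence follows by comparing coefficients.

\subsection{Asymptotic Approximations}
\paragraph{Inner-product kernels.} Let $\vo$ be uniform on $\sS^{d-1}$ and let $\tau$ be its first coordinate. For every fixed unit vector $\vx$, the product $\vx^\top\vo$ has the law of $\tau$. Below, $C$ denotes constants that depend at most on $\sup n/d$. We have
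\begin{equation}\label{eq:mom}
\E\tau=0,\qquad \E\tau^2=1/d,\qquad \|\tau\|_{L^{16}}\le C/\sqrt d.
\end{equation}
The first two facts hold by symmetry. For the third, the length and direction of $\vw\sim\gN(0,\mI_d)$ are independent, so $\E z^{16}=\E\|\vw\|^{16}\,\E\tau^{16}\ge d^8\,\E\tau^{16}$.

Our first step shows that a rotation-invariant positive definite kernel is almost constant near $t=0$.

\begin{lem}\label{lem:flat}
Let $\Phi$ map $\sS^{d-1}$ into a real Hilbert space, with $\langle\Phi(\vx),\Phi(\vy)\rangle=\rho(\vx^\top\vy)$ for all $\vx,\vy$. Then
\[
|\rho(t)-\rho(0)|\le3\rho(1)\sqrt{t^2+3/d}\qquad\text{for all }t\in[-1,1].
\]
\end{lem}

\begin{proof}
Let $q=\lfloor(t^2+3/d)^{-1}\rfloor$. If $q=0$, the bound follows from $|\rho|\le\rho(1)$. Otherwise $2q<d$ and $qt^2\le1$, so we may use the standard basis to define
\[
\vy=t(\ve_1+\dots+\ve_q)+\sqrt{1-qt^2}\,\ve_d\in\sS^{d-1},\qquad
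v_j=\Phi(\ve_j)-\Phi(\ve_{q+j})\quad(1\le j\le q).
\]
For $i\ne j$ we have $\langle v_i,v_j\rangle=\rho(0)-\rho(0)-\rho(0)+\rho(0)=0$. Also $\|v_j\|^2\le4\rho(1)$. By Cauchy--Schwarz,
\[
q\,|\rho(t)-\rho(0)|=|\langle\Phi(\vy),v_1+\dots+v_q\rangle|\le2\sqrt q\,\rho(1).
\]
The claim follows because $1/q\le2/(q+1)\le2(t^2+3/d)$.
\end{proof}

As a consequence, one entry controls the norm of any centered kernel matrix.

\begin{lem}\label{lem:norm}
Let $r:[-1,1]\to\R$ be a bounded Borel function with $\E r(\tau)=0$, and put $s=\|r(\tau)\|_{L^8}$. Let $\mR$ have zero diagonal and entries $\mR_{ij}=r(\vx_i^\top\vx_j)$ for $i\ne j$. Then
\[
\big(\E\|\mR\|_2^8\big)^{1/2}\le Cs^4\,(n^3+n^4/d).
\]
\end{lem}

\begin{proof}
By rotation invariance, $\E_{\vo}[r(\vx^\top\vo)\,r(\vy^\top\vo)]$ is a function $\rho(\vx^\top\vy)$. It satisfies $\rho(1)\le s^2$, and averaging over $\vy$ first shows that $\E\rho(\tau)=0$. Centering at most doubles an $L^4$ norm. Hence Lemma~\ref{lem:flat}, applied to $\Phi(\vx)=r(\vx^\top\cdot\,)\in L^2(\sS^{d-1})$, and~\eqref{eq:mom} give
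\[
\|\rho(\tau)\|_{L^4}\le2\|\rho(\tau)-\rho(0)\|_{L^4}\le Cs^2/\sqrt d.
\]

Now consider the entries of the matrix product $\mR^2$,
\[
(\mR^2)_{ij}=\sum_{l\notin\{i,j\}}r(\vx_i^\top\vx_l)\,r(\vx_j^\top\vx_l).
\]
Given $\vx_i$ and $\vx_j$, the summands are i.i.d.\ with mean $\rho(\vx_i^\top\vx_j)$, and their $L^4$ norm is at most $s^2$ by Cauchy--Schwarz. In particular $\|(\mR^2)_{ii}\|_{L^4}\le ns^2$. For $i\ne j$, we subtract the conditional mean and apply conditionally the inequality $\E(\xi_1+\dots+\xi_N)^4\le3N^2\,\E\xi_1^4$ for centered i.i.d.\ variables. This yields
\[
\|(\mR^2)_{ij}\|_{L^4}\le3\sqrt n\,s^2+n\|\rho(\tau)\|_{L^4}\le Cs^2\big(\sqrt n+n/\sqrt d\big).
\]
Since $\mR$ is symmetric, $\|\mR\|_2^4\le\|\mR^2\|_F^2$. Taking $L^2$ norms,
\[
\big(\E\|\mR\|_2^8\big)^{1/2}\le\sum_{i,j}\|(\mR^2)_{ij}\|_{L^4}^2\le n^3s^4+Cn^2s^4(n+n^2/d).\qedhere
\]
\end{proof}

Removing the tangent line of a smooth kernel leaves entries of size $s=O(1/d)$. This gives El Karoui's linearization on the sphere.

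\begin{prop}\label{prop}
Let Assumption~\ref{assum}(i) hold. Let $F$ be a Borel function with
\begin{equation}\label{eq:exp}
|F(t)-c_0-c_1t-c_2t^2|\le M|t|^3\ \text{ on }[-1,1],\qquad |c_2|\le M,
\end{equation}
and set
\[
\mL_F=\Big(c_0+\frac{c_2}{d}\Big)\ones+c_1\mX^\top\mX+\big(F(1)-c_0-c_1\big)\mI_n.
\]
Then $\E\|F(\mX^\top\mX)-\mL_F\|_2^8\le CM^8n^{-2}$, and $\|F(\mX^\top\mX)-\mL_F\|_2\to0$ almost surely. The function $F$ may depend on $n$, provided that $M$ does not.
\end{prop}

\begin{proof}
Put $\delta=\E F(\tau)-c_0$ and $r(t)=F(t)-c_0-c_1t-\delta$. By~\eqref{eq:mom} and~\eqref{eq:exp},
\[
\E r(\tau)=0,\qquad |\delta|\le\frac{2M}{d},\qquad \Big|\delta-\frac{c_2}{d}\Big|\le\frac{CM}{d^{3/2}},\qquad |r(t)|\le2M\Big(t^2+\frac1d\Big).
\]
Thus $s\le CM/d$, and Lemma~\ref{lem:norm} gives $\E\|\mR\|_2^8\le CM^8n^{-2}$. Comparing entries,
\[
F(\mX^\top\mX)-\mL_F=\mR+(\delta-c_2/d)\ones-\delta\mI_n,
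\]
and the last two terms have norm at most $CMn^{-1/2}$. This proves the moment bound. It is summable in $n$, so the convergence is almost sure.
\end{proof}

\paragraph{CKs.} Write $\angle^*=g(0)$. Differentiating $\psi(g(t))=t$ twice gives
\[
g'(0)=\frac{1-\lambda}{1-\lambda f'(\angle^*)},\qquad
g''(0)=\frac{\lambda(1-\lambda)^2f''(\angle^*)}{(1-\lambda f'(\angle^*))^3}.
\]

\begin{thm}[Implicit-CKs]\label{thm:ick}
Under Assumption~\ref{assum}, $\|\mG^*-\overline{\mG}\|_2\to0$ almost surely, where $\overline{\mG}=\alpha\ones+\beta\mX^\top\mX+\mu\mI_n$ and
\[
\alpha=g(0)+\frac{g''(0)}{2d},\qquad \beta=g'(0),\qquad \mu=g(1)-g(0)-g'(0).
\]
\end{thm}

\begin{proof}
A bounded function that is smooth near $0$ satisfies~\eqref{eq:exp} with its Taylor coefficients and some $M$. By Lemma~\ref{lem:forms}, Proposition~\ref{prop} therefore applies to $F=g$.
\end{proof}

\begin{thm}[Explicit-CKs]\label{thm:eck}
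Under Assumption~\ref{assum}, $\|\bsigma-\overline{\bsigma}\|_2\to0$ almost surely, where $\overline{\bsigma}=\alpha_1\ones+\beta_1\mX^\top\mX+\mu_1\mI_n$ and
\begin{gather*}
\alpha_1=\E[\sigma(z)]^2+\frac{\E[\sigma''(z)]^2}{2d},\qquad \beta_1=\E[\sigma'(z)]^2,\\
\mu_1=\E[\sigma(z)^2]-\E[\sigma(z)]^2-\E[\sigma'(z)]^2.
\end{gather*}
\end{thm}

\begin{proof}
We use two textbook Gaussian identities. The first is Mehler's formula~\cite[\S11.2]{odonnell}: if $\E[\eta(z)^2]<\infty$, then
\begin{equation}\label{eq:mehler}
\kappa_\eta(t)=\sum_{j\ge0}\frac{\E[\eta(z)H_j(z)]^2}{j!}\,t^j\qquad(|t|\le1),
\end{equation}
where $H_0=1$, $H_1=z$, $H_2=z^2-1,\dots$ are the Hermite polynomials. The coefficients are nonnegative and sum to $\kappa_\eta(1)=\E[\eta(z)^2]$. Truncating after degree $j$ thus costs at most $\E[\eta(z)^2]\,|t|^{j+1}$.

The second is integration by parts: if $\eta\in C^1$ and $\eta'(z)$ is integrable, then so is $z\eta(z)$, and $\E[z\eta(z)]=\E[\eta'(z)]$. Applied in turn to $\sigma$, $\sigma'$ and $x\mapsto x\sigma(x)$, it gives
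\begin{equation}\label{eq:ibp}
\E[z\sigma(z)]=\E[\sigma'(z)],\qquad \E[\sigma''(z)]=\E[z\sigma'(z)]=\E[(z^2-1)\sigma(z)].
\end{equation}
So Proposition~\ref{prop} applies to $F=\kappa_\sigma$, with $c_0=\E[\sigma(z)]^2$, $c_1=\E[\sigma'(z)]^2$ and $c_2=\frac12\E[\sigma''(z)]^2$.
\end{proof}

\paragraph{NTKs.} By the chain rule,
\[
k'(0)=h'(\angle^*)g'(0),\qquad k''(0)=h''(\angle^*)g'(0)^2+h'(\angle^*)g''(0).
\]
(The expanded formula for $k'(0)$ in~\cite{llq} has a sign misprint: at $\lambda=0$ it gives $-1$, whereas $k(t)=t$.)

\begin{thm}[Implicit-NTKs]\label{thm:intk}
Under Assumption~\ref{assum}, $\|\mK^*-\overline{\mK}\|_2\to0$ almost surely, where $\overline{\mK}=\dot\alpha\ones+\dot\beta\mX^\top\mX+\dot\mu\mI_n$ and
\[
\dot\alpha=k(0)+\frac{k''(0)}{2d},\qquad \dot\beta=k'(0),\qquad \dot\mu=k(1)-k(0)-k'(0).
\]
\end{thm}

\begin{proof}
As for Theorem~\ref{thm:ick}, with $F=k$.
\end{proof}

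\begin{thm}[Explicit-NTKs]\label{thm:entk}
Under Assumption~\ref{assum}, $\|\btheta-\overline{\btheta}\|_2\to0$ almost surely, where $\overline{\btheta}=\dot\alpha_1\ones+\dot\beta_1\mX^\top\mX+\dot\mu_1\mI_n$ and
\begin{gather*}
\dot\alpha_1=\E[\sigma(z)]^2+\frac{3\E[\sigma''(z)]^2}{2d},\qquad \dot\beta_1=2\E[\sigma'(z)]^2,\\
\dot\mu_1=\E[\sigma(z)^2]+\E[\sigma'(z)^2]-\E[\sigma(z)]^2-2\E[\sigma'(z)]^2.
\end{gather*}
\end{thm}

\begin{proof}
Take $F(t)=\kappa_\sigma(t)+t\kappa_{\sigma'}(t)$, so that $F(1)=\E[\sigma(z)^2]+\E[\sigma'(z)^2]$. By~\eqref{eq:mehler} and~\eqref{eq:ibp}, $\kappa_{\sigma'}(t)=\E[\sigma'(z)]^2+\E[\sigma''(z)]^2t+O(t^2)$ on $[-1,1]$. So Proposition~\ref{prop} applies with $c_0=\E[\sigma(z)]^2$, $c_1=2\E[\sigma'(z)]^2$ and $c_2=\frac32\E[\sigma''(z)]^2$.
\end{proof}

\begin{rem}
(i) Several ingredients are borrowed. The inequality $\|\mR\|_2^4\le\|\mR^2\|_F^2$ is the fourth-trace bound that El Karoui~\cite{elk} applies to the quadratic term. The function $\rho$ is the correlation kernel of~\cite{krm}, which is evaluated for Gegenbauer kernels in~\cite{gmmm}. Its smallness is a spherical counterpart of Gebelein's inequality~\cite{gebelein}. In mean square it also follows because nonconstant spherical harmonics have multiplicity at least $d$, a type of argument familiar from~\cite{gowers}. Our contribution is to obtain it by the direct argument of Lemma~\ref{lem:flat}, and to use it in place of all kernel-specific matrix estimates.

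(ii) Theorem~2.1 of~\cite{elk} treats linear images of vectors with i.i.d.\ coordinates, and part of its proof deals with that model. Even when adapted to the sphere, however, that proof keeps separate quadratic and cubic matrices, a bound on the largest inner product, exact mixed moments and a list of index patterns. None of these is needed here. The coefficient $c_2$ serves only to evaluate the scalar $\E F(\tau)$.

(iii) The argument relies on rotation invariance, and it gives the rate $n^{-1/4}$ in $L^8$. The methods of~\cite{luyau,krm} give sharper rates and reach polynomial scalings. The statements in~\cite{llq} involve neither.
\end{rem}

\subsection{The Equivalence between Implicit and Explicit NNs}
A quadratic activation has three parameters, one for each coefficient of $\mL_F$. The choices below are those of~\cite{llq}. We also check that they are real and that the dependence of $a_0$ on $d$ is harmless.

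\begin{cor}\label{cor}
Let Assumption~\ref{assum} hold and let $\sigma(t)=a_2t^2+a_1t+a_0$. Then $\|\mG^*-\bsigma\|_2\to0$ almost surely if
\[
a_2=\pm\sqrt{\mu/2},\qquad a_1=\pm\sqrt\beta,\qquad a_0=\pm\sqrt{\alpha-\mu/d}-a_2,
\]
and $\|\mK^*-\btheta\|_2\to0$ almost surely if
\[
a_2=\pm\sqrt{\dot\mu/6},\qquad a_1=\pm\sqrt{\dot\beta/2},\qquad a_0=\pm\sqrt{\dot\alpha-\dot\mu/d}-a_2.
\]
The signs are arbitrary, and all the square roots are real for large $d$.
\end{cor}

\begin{proof}
Since $\psi$ is increasing and concave, $g$ is increasing and convex, and it maps $[0,1]$ into itself. On $[0,1]$ the function $f'$ is nonnegative, increasing and convex. Hence so are $h(u)=\sum_{j\ge0}\lambda^juf'(u)^j$ and $k=h\circ g$. It follows that $\beta,\mu,\dot\beta,\dot\mu\ge0$. If $\lambda>0$, then $\psi(0)<0$, so $\alpha-\mu/d\to g(0)>0$ and $\dot\alpha-\dot\mu/d\to k(0)>0$. If $\lambda=0$, then $g(t)=k(t)=t$ and both quantities are zero.

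By~\eqref{eq:mehler},
\[
\kappa_\sigma(t)=(a_0+a_2)^2+a_1^2t+2a_2^2t^2,\qquad
\kappa_\sigma(t)+t\kappa_{\sigma'}(t)=(a_0+a_2)^2+2a_1^2t+6a_2^2t^2.
\]
With the first choice, $\bsigma=F(\mX^\top\mX)$ for $F(t)=\alpha-\mu/d+\beta t+\mu t^2$, and $\mL_F=\overline{\mG}$. Condition~\eqref{eq:exp} holds with $M=\mu$, which does not depend on $n$. Proposition~\ref{prop} gives $\|\bsigma-\overline{\mG}\|_2\to0$ almost surely, and Theorem~\ref{thm:ick} gives the first claim. With the second choice, $\btheta=F(\mX^\top\mX)$ for $F(t)=\dot\alpha-\dot\mu/d+\dot\beta t+\dot\mu t^2$, and $\mL_F=\overline{\mK}$. We conclude in the same way from Theorem~\ref{thm:intk}.
\end{proof}

\section{Conclusion}
We have reproved the high-dimensional equivalence between ReLU implicit NNs and single-layer explicit NNs, together with the four approximations behind it. One matrix estimate suffices: for $n$ proportional to $d$, a centered inner-product kernel matrix on the sphere with entries of size $s$ and zero diagonal has norm $O(n^{3/4}s)$. This follows from symmetry and Cauchy--Schwarz, and the nonlinear part of each network kernel has $s=O(1/d)$. We do not know whether an equally short argument covers anisotropic data.

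\end{document}
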